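# Granularity Spectra of Fuzzy Answer Set Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fuzzy answer set program can be given to a classical solver once its truth degrees are confined to a grid $\mathbb Q_k=\{0,1/k,\dots,1\}$ containing its constants. Minimality is then tested on the grid only, so the outcome depends on $k$. This paper determines that dependence for ground programs with rational constants and the Łukasiewicz and Gödel connectives.

The sets of granularities at which a program has a grid answer set are exactly the ultimately periodic sets. Deciding whether some grid yields an answer is NEXP-complete, and deciding whether every grid does is coNEXP$^{\mathrm{NP}}$-complete. Deciding whether all grid answer sets are also answer sets over $[0,1]$ is coNEXP-complete. The lower bounds hold for programs that have no answer set over $[0,1]$ and only one occurrence of a connective in rule heads.

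The paper also gives a repair. One polynomial-time translation, independent of $k$, produces a program whose answer sets on each grid correspond one-to-one to the real-valued answer sets of the input that lie on that grid.

## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem as the stable models of a logic program (Gelfond and Lifschitz 1991). Fuzzy answer set programming (FASP) lets the atoms of such a program take degrees in $[0,1]$ (Van Nieuwenborgh et al. 2007). A direct way to reuse ASP technology is to fix a granularity $k$ and encode the degrees $0,1/k,\dots,1$ by Boolean atoms. This is the idea behind the solver FFASP (Mushthofa et al. 2014). Such an encoding yields the *$k$-stable models*, whose minimality is tested only against interpretations on the same grid.

**Example 1.** Two members of a social network must jointly vouch for a newcomer to some degree $u>0$. Their contributions add up, and each goes as far as the other. Can one contribution alone reach $u$? It cannot, because by minimality each member contributes $u/2$. On a grid, however, the demand $u=1/k$ cannot be halved, and both contribute $1/k$. Every grid gives the wrong answer. ∎

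Alviano and Peñaloza (2015) avoid grids by translating FASP into satisfiability modulo theories (SMT). Their comparison with FFASP turns on granularity. They find the finite-valued solver faster when a small $k$ suffices, and note that a suitable $k$ is not known in advance and that exponentially many values may have to be tried. This suggests treating $k$ as a variable. Call the set of all $k$ at which a program has a $k$-stable model its *spectrum*. Which sets are spectra, and how hard is it to tell whether a program can be trusted on all grids?

For propositional Łukasiewicz logic the picture is simple. A model on a grid is a real model, and a satisfiable formula has a model on a grid of singly exponential size (Mundici 1987; Aguzzoli and Ciabattoni 2000). For FASP over $[0,1]$, the existence of a stable model is $\Sigma_2^P$-complete (Blondeel et al. 2014; Alviano and Peñaloza 2015). The closest earlier work is by Mushthofa et al. (2014; 2015). They observed that $k$-stable models are stable for normal programs but can fail to be so for disjunctive ones, and they filter candidates with a separate mixed integer programming check. To our knowledge, neither the possible spectra nor the complexity of quantifying over $k$ has been determined.

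We show that spectra are exactly the ultimately periodic sets (Section 3.1). Each is the spectrum of a program that has no stable model and whose only non-atomic head occurs in a rule $y\oplus\bar y\leftarrow1$. That rule acts as a universal quantifier over an integer. As a result, the natural questions about $k$ are complete for levels of the weak exponential hierarchy, and a program of size polynomial in $n$ may give its first wrong answer beyond $k=2^{2^n}$ (Section 3.2). Nevertheless, a polynomial-time rewriting removes all wrong answers on all grids at once and loses no correct one (Section 4).

Several tools are borrowed. Saturation is due to Eiter and Gottlob (1995), and was adapted to FASP, together with crispifying rules, by Alviano and Peñaloza (2015). Our upper bounds rest on a theorem of Haase (2014), whom we also follow in storing long strings as residues modulo primes between cubes. Replacing real witnesses by descriptions of vertices is a standard device for linear real arithmetic (cf. Sontag 1985).

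## 2 Background

We use the language of Alviano and Peñaloza (2015). Programs are ground, and numeric constants are rationals written in binary.

### 2.1 Fuzzy Answer Set Programming

*Expressions* are built from atoms and constants in $[0,1]$ by negation $\sim$ and four connectives, evaluated as follows:

$$
\begin{gathered}
{\sim}a=1-a,\qquad a\oplus b=\min(1,a+b),\qquad a\otimes b=\max(0,a+b-1),\\
a\veebar b=\max(a,b),\qquad a\barwedge b=\min(a,b).
\end{gathered}
$$

Here $\oplus,\otimes$ are the Łukasiewicz connectives and $\veebar,\barwedge$ the Gödel connectives. We write $a\ominus b$ for $a\otimes{\sim}b=\max(0,a-b)$.

A *rule* $\alpha\leftarrow\beta$ has any expression as its body $\beta$. Its head $\alpha$ has the form $a_1\odot\dots\odot a_n$, where $\odot$ is a connective and each $a_i$ is an atom or a constant. The head is *atomic* if $n=1$. A *program* $\Pi$ is a finite set of rules. Its set of atoms $At(\Pi)$ is assumed nonempty.

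An *interpretation* is a map $I:At(\Pi)\to[0,1]$. It is a *model* if $I(\alpha)\ge I(\beta)$ for all rules. The *reduct* $\Pi^I$ replaces each outermost subexpression ${\sim}\gamma$ by the number $1-I(\gamma)$. A *countermodel* of $I$ is a model $J\ne I$ of $\Pi^I$ with $J\le I$ pointwise. A model without countermodels is *stable*, and $\Pi$ is *coherent* if it has a stable model.

An integer $k\ge1$ is *admissible* for $\Pi$ if all constants of $\Pi$ belong to $\mathbb Q_k$. For such $k$, a $\mathbb Q_k$-valued model is *$k$-stable* if it has no $\mathbb Q_k$-valued countermodel. Let $SM_k(\Pi)$ be the set of $k$-stable models, and define

$$\mathit{Spec}(\Pi):=\{k\text{ admissible}\mid SM_k(\Pi)\neq\emptyset\}.$$

We call $\Pi$ *grid-sound* if, for each admissible $k$, all its $k$-stable models are stable. To treat both semantics together, we put $\mathbb Q_\infty:=[0,1]$ and write $SM_\infty(\Pi)$ for the set of stable models.

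**Example 2.** The scenario of Example 1 is encoded by

$$
\begin{gathered}
u\leftarrow{\sim}{\sim}u\qquad a\oplus b\leftarrow u\qquad a\leftarrow b\qquad b\leftarrow a\\
0\leftarrow u\otimes{\sim}a\qquad s\leftarrow u\qquad s\leftarrow s\oplus s\qquad 0\leftarrow{\sim}s.
\end{gathered}
$$

The first rule is a choice rule, which guesses $u$. The *crispifying* rule $s\leftarrow s\oplus s$ forces $s\in\{0,1\}$, so the second line demands $a\ge u>0$. The program is incoherent. For every $k$, it has the $k$-stable model with $u=a=b=1/k$ and $s=1$. ∎

### 2.2 Presburger Arithmetic

Presburger arithmetic is the first-order theory of $(\mathbb N,0,1,+,\le)$. A set $S$ of natural numbers is *ultimately periodic* if there are $T,\pi\ge1$ such that $k\in S\Leftrightarrow k+\pi\in S$ for all $k>T$. We use the following results.

**(F1)** Presburger-definable subsets of $\mathbb N$ are ultimately periodic (Ginsburg and Spanier 1966).

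**(F2)** Truth of Presburger sentences is in NEXP for the prefix $\exists^*\forall^*$, and in NEXP$^{\mathrm{NP}}$ for the prefix $\exists^*\forall^*\exists^*$ (Haase 2014).

**(F3)** A *succinct 3CNF* has $2^n$ clauses over variables $X_0,\dots,X_{2^n-1}$, and is given by a Boolean circuit that maps each clause number to its three literals. Its satisfiability is NEXP-complete (Papadimitriou and Yannakakis 1986). Call the even-indexed variables *universal*. Deciding whether every assignment to them extends to a satisfying assignment is coNEXP$^{\mathrm{NP}}$-complete (see Gottlob et al. 1999).

**(F4)** There is $i_0\ge1$ such that $[i^3,(i+1)^3)$ contains a prime for all $i\ge i_0$ (Ingham 1937). Primality is decidable in polynomial time (Agrawal et al. 2004). For $m\ge7$, $\operatorname{lcm}(1,\dots,m)\ge2^m$ (Nair 1982).

## 3 Granularity Spectra

We first locate the source of wrong answers. The *dependency graph* of $\Pi$ has an arc from $p$ to $q$ if some rule has $p$ in its head and $q$ in its body outside the scope of negation. A *component* is a strongly connected component of this graph.

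Call a rule *critical* if its head connective is $\oplus$ or $\otimes$ and two positions of its head hold atoms, possibly equal, from the same component. In the absence of critical rules, a countermodel can be rounded down to the grid within one component. This extends the observation of Mushthofa et al. on normal programs.

**Proposition 1.** *Every program without critical rules is grid-sound.*

The spectrum of a grid-sound program is closed under multiples. It is nonempty exactly when the program is coherent. Indeed, the SMT translation of Alviano and Peñaloza defines the stable models in linear real arithmetic, so a coherent program has a rational stable model. Both properties fail once a single critical rule is allowed.

### 3.1 Saturating circuits

A *circuit* is an acyclic network of inputs, constants, and gates $\sim,\oplus,\otimes,\veebar,\barwedge,\nabla$, where $\nabla a=1$ for $a>0$ and $\nabla0=0$. All gates preserve each $\mathbb Q_k$. A circuit is *monotone* if it has no $\sim$ gate.

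Let $G$ be a circuit with inputs $x=(x_1,\dots,x_n)$. Let $M$ be a monotone circuit whose inputs are some gates of $G$ and further inputs $y_1,\bar y_1,\dots,y_N,\bar y_N$. Append a gate $s=\nabla o$ to the output $o$ of $M$. Let $U$ consist of all $y_i,\bar y_i$ and all non-input gates of $M$, including $s$.

For $\odot\in\{\oplus,\veebar\}$, the program $\mathit{sat}(G,M,\odot)$ has an atom for each input and gate. A gate $g=\nabla a$ contributes the rules $g\leftarrow a$ and $g\leftarrow g\oplus g$. Every other non-input gate $g$ contributes $g\leftarrow\gamma$, where $\gamma$ is its constant or its operation applied to its arguments. The remaining rules are

$$
x_i\leftarrow{\sim}{\sim}x_i\ \ (i\le n),\qquad y_i\odot\bar y_i\leftarrow1\ \ (i\le N),\qquad g\leftarrow s\ \ (g\in U),\qquad 0\leftarrow{\sim}s.
$$

Let $I_x$ be the interpretation that evaluates $G$ at $x$ and assigns $1$ to all of $U$.

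**Lemma 1.** *Let $k$ be admissible or $\infty$. Put $Y=\mathbb Q_k$ if $\odot$ is $\oplus$, and $Y=\{0,1\}$ if $\odot$ is $\veebar$. Then*

$$SM_k(\mathit{sat}(G,M,\odot))=\{I_x\mid x\in\mathbb Q_k^n,\ M(G(x),y,1-y)>0\text{ for all }y\in Y^N\}.$$

A circuit without $\nabla$ becomes monotone when the complements of its inputs are supplied: compute each gate together with its complement, using the De Morgan laws. We call this its *dual-rail form*. Gates $\nabla$ can also be handled on a finite grid, provided that the degree $1/k$ is available, because

$${\sim}\nabla a=\nabla({\sim}a\otimes 1/k)\qquad\text{for all }a\in\mathbb Q_k.\tag{1}$$

A program can guess this degree and verify the guess. It is the only $u\in\mathbb Q_k$ for which $[u/3,2u/3]$ contains no grid point. Over $[0,1]$, no $u$ passes this test.

Call a program *lean* if its only constants are $0$ and $1$, and all its heads are atomic except in one rule $y\oplus\bar y\leftarrow1$. Every $k$ is admissible for a lean program.

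**Lemma 2.** *Let $C(u,x,y)$ be a circuit with constants $0,1$, where $u,y$ are single inputs and $x$ is a tuple of $n$ inputs. One can compute in polynomial time an incoherent lean program with spectrum*

$$\{k\mid \exists x\in\mathbb Q_k^n\ \forall y\in\mathbb Q_k:\ C(1/k,x,y)>0\}.$$

After multiplication by $k$, such circuits compute with the integers $0,\dots,k$:

- The input $u$ is the integer $1$, and the constant $1$ is the integer $k$.
- The gate $\oplus$ is addition capped at $k$, and $\ominus$ is truncated subtraction.
- Wires with value $0$ or $k$ serve as bits, so Boolean circuits are available.
- The bit $\nabla(a\ominus b)$ tests $a>b$. For a bit $c$, the gate $c\barwedge a$ selects $a$ or $0$.
- Given $a$ and the bits of $m$, doubling and adding yields $\min(k,ma)$. Taking $a=u$ gives $\min(k,m)$.

In particular, a circuit can check the residue of $k$ modulo a fixed number by guessing the quotient. This is enough to realize every set allowed by (F1).

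**Theorem 1.** *For a set $S$ of positive integers, the following are equivalent:*

1. *$S$ is the spectrum of a program;*
2. *$S$ is ultimately periodic;*
3. *$S$ is the spectrum of an incoherent lean program.*

### 3.2 Hardness results

The single universal variable of Lemma 2 can check exponentially many congruences. Its high-order part names a congruence, and its low-order part supplies a quotient.

A *sieve* is a Boolean circuit that accepts some triples $(m,r,e)$ of binary numbers, all with $m\ge2$ and $0\le r<m$. The entry $e$ is an auxiliary witness. The sieve *catches* $v\in\mathbb N$ if $v\equiv r\pmod m$ for some accepted triple. Otherwise it *misses* $v$.

**Lemma 3.** *From sieves $S_1,S_2,S_3$ one can compute in polynomial time a number $N\ge1$ and an incoherent lean program $\Pi$ with the following property. For $k\ge1$ and $w=\lfloor(k-1)/2^N\rfloor$, we have $k\in\mathit{Spec}(\Pi)$ if and only if*

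- *$S_3$ catches $w$, or*
- *there is $x\in[1..w]$ such that $S_1$ misses $x$ and $S_2$ misses $w-x$.*

For example, $S_1$ may catch all nonzero residues modulo the numbers up to $2^n$. The least positive number that it misses is then doubly exponential in $n$.

**Theorem 2.** *For each $n\ge3$ there is an incoherent lean program, of size polynomial in $n$, that has no $k$-stable model for $k\le2^{2^n}$ and has one for every sufficiently large $k$.*

More generally, the prime divisors of $x$ can store an assignment to exponentially many variables, and $S_1$ can catch the assignments that falsify a succinct 3CNF. The granularity stores a second assignment through $w$. The sieve $S_2$ makes $x$ agree with it on the universal variables, and $S_3$ disposes of granularities that are not proper encodings.

**Theorem 3.** *Given a program $\Pi$:*

1. *deciding whether $\mathit{Spec}(\Pi)\ne\emptyset$ is NEXP-complete;*
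2. *deciding whether $\Pi$ is grid-sound is coNEXP-complete;*
3. *deciding whether $\mathit{Spec}(\Pi)$ contains every admissible $k$ is coNEXP$^{\mathrm{NP}}$-complete.*

*Hardness holds already for incoherent lean programs.*

By the time hierarchy theorem, no polynomial-time criterion can therefore extend Proposition 1 to a characterization of grid-soundness. This conclusion needs no complexity assumption.

## 4 Translation into Grid-Sound Programs

An obvious remedy is to guess a candidate on one grid and test its minimality on a finer grid fixed in advance. This can require a doubly exponential refinement, even for Boolean candidates.

**Proposition 2.** *For each $n\ge1$ there is an incoherent lean program, of size polynomial in $n$, that has a $\{0,1\}$-valued $k$-stable model for every $k$ not divisible by $\operatorname{lcm}(1,\dots,2^n)$.*

Our translation instead describes countermodels by bits. It checks these descriptions without ever computing a degree outside the grid of the candidate.

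### 4.1 Boolean certificates

The condition $J\ne I$ is a strict inequality, whereas the zeros of a $\nabla$-free circuit form a closed set. We first replace it by a non-strict inequality.

Let $\ell$ be the number of occurrences of atoms in $\Pi$, and bracket the heads arbitrarily. The *margins* of an interpretation $I$ are:

- the number $1$ and the numbers $I(p)$ for $p\in At(\Pi)$;
- $|I(\alpha)+I(\beta)-1|$ for each subexpression $\alpha\oplus\beta$ or $\alpha\otimes\beta$;
- $|I(\alpha)-I(\beta)|$ for each subexpression $\alpha\veebar\beta$ or $\alpha\barwedge\beta$, and for each rule $\alpha\leftarrow\beta$.

Let $\varepsilon(I)$ be the least positive margin. A countermodel that is very close to $I$ can be moved away from $I$ along a ray.

**Lemma 4.** *If a model $I$ has a countermodel, then it has a countermodel $J$ with*

$$2\ell\sum_{p\in At(\Pi)}\bigl(I(p)-J(p)\bigr)\ge\varepsilon(I).\tag{2}$$

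Let $\theta(I)\in[0,1]^d$ list the number $1$, the number $\varepsilon(I)$, and the values under $I$ of all subexpressions of $\Pi$. The countermodels satisfying (2) form a finite union of polytopes. Their vertices are linear functions of $\theta(I)$, and each function is specified by polynomially many bits.

**Lemma 5.** *From $\Pi$ one can compute in polynomial time a Boolean circuit mapping bit strings $z$ to integer matrices $A_z$, such that a model $I$ is stable if and only if, for every $z$, some entry of $A_z\theta(I)$ is positive.*

### 4.2 Testing signs on the grid

The entries of $A_z$ may be exponentially large, and scaling them down would leave the grid. However, only signs are needed. In Horner's scheme, a partial result of absolute value at least $d$ already determines the final sign. Partial results can thus be clipped to $[-d,d]$ and stored, after a shift, as sums of $2d$ truth degrees.

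**Lemma 6.** *There is a $\nabla$-free circuit with constants $0,1$, constructible in time polynomial in $d$ and $L$, with the following behavior. Given $\theta\in[0,1]^d$ and the signs and bits of integers $a_1,\dots,a_d$ with $|a_i|<2^L$, its output is positive exactly when $\sum_i a_i\theta_i>0$.*

Let $G_\Pi$ be a circuit with inputs $At(\Pi)$ that computes $\theta(I)$, a bit $\mathit{ok}$ telling whether $I$ is a model, and the complements of these values. Let $F_\Pi$ be the circuit that computes $A_z$ from $z$, applies Lemma 6 to each row, and returns $\mathit{ok}\barwedge o$, where $o$ is the maximum of the results. With $M_\Pi$ the dual-rail form of $F_\Pi$, define

$$\mathit{exact}(\Pi):=\mathit{sat}(G_\Pi,M_\Pi,\veebar).$$

**Theorem 4.** *The program $\mathit{exact}(\Pi)$ is computable in polynomial time, has $\veebar$ as its only head connective, and has the same admissible granularities as $\Pi$. For every admissible $k$ and for $k=\infty$, restriction to $At(\Pi)$ is a bijection from $SM_k(\mathit{exact}(\Pi))$ onto the set of $\mathbb Q_k$-valued stable models of $\Pi$.*

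Thus both Łukasiewicz head connectives can be traded for Gödel disjunction with no change in granularity. The last head connective is unlikely to be removable under the same requirements.

**Proposition 3.** *If a polynomial-time translation into programs with atomic heads preserves admissible granularities and has the bijection property of Theorem 4, then $\mathrm{NP}=\Sigma_2^P$.*

## 5 Conclusions

Finite grids give correct answers for programs without critical rules. With one critical rule, a program can do integer arithmetic on the granularity itself. Its spectrum can then be any ultimately periodic set, and deciding whether some grid yields an answer is NEXP-complete, although the corresponding problem over $[0,1]$ is in $\Sigma_2^P$. Recognizing grid-sound programs is coNEXP-complete, while making a program grid-sound takes polynomial time.

The translation $\mathit{exact}$ has not been implemented. It contains a circuit for matrix inversion, and we make no claim about its practical efficiency. Our lower bounds use crispifying rules and a head with $\oplus$. Smaller translations, and the spectra of programs lacking these features, are left for future work.

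## Appendix A Proofs

### Proof of Proposition 1

Let $k$ be admissible, and let $I$ be a $\mathbb Q_k$-valued model with a countermodel $J$. We construct a $\mathbb Q_k$-valued countermodel. Write $\lfloor a\rfloor_k=\lfloor ka\rfloor/k$.

Choose a component $C$ on which $J$ differs from $I$, such that they agree on every other component reachable from $C$. Let $J'$ equal $J$ on $C$ and $I$ elsewhere, and put $K(p)=\lfloor J'(p)\rfloor_k$. Then $K\le I$ and $K\neq I$.

Consider a rule $\alpha\leftarrow\beta$ of $\Pi^I$. Its constants lie in $\mathbb Q_k$, and both sides are monotone. If $\alpha$ has no atom in $C$, then $K(\alpha)=I(\alpha)\ge I(\beta)\ge K(\beta)$.

Otherwise all atoms of $\beta$ are reachable from $C$, so $K\le J$ on them. Hence

$$K(\beta)\le J(\beta)\le J(\alpha)\le J'(\alpha).$$

Since $K(\beta)\in\mathbb Q_k$, it suffices to show $K(\alpha)=\lfloor J'(\alpha)\rfloor_k$. For atomic and Gödel heads, this holds because rounding commutes with minimum and maximum. In a Łukasiewicz head, at most one argument lies outside $\mathbb Q_k$ under $J'$, since the rule is not critical. Rounding commutes with adding a multiple of $1/k$ and with clipping to $[0,1]$, so the equality holds again. ∎

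### Proof of Lemma 1

Every model assigns $1$ to $s$, and hence to all of $U$. Let $I\in SM_k$, and let $x$ list its values on the inputs of $G$.

Suppose $I\ne I_x$. Take the first gate $g$ of $G$, in topological order, at which they differ. The rules for $g$ give $I(g)>I_x(g)$. For a $\nabla$ gate this uses the fact that $g\leftarrow g\oplus g$ excludes values strictly between $0$ and $1$. Lower $g$ to $I_x(g)$ and leave all other values unchanged. The rules of the reduct with head $g$ still hold, and the others hold by monotonicity of their bodies. This is a $\mathbb Q_k$-valued countermodel, a contradiction.

Each $I_x$ is a model, so it remains to determine when it has a $\mathbb Q_k$-valued countermodel.

Let $J$ be one. By induction along $G$, the rules of the reduct force $J=I_x$ on the inputs and gates of $G$. If $J(s)>0$, then $J(s)=1$, so $J=1$ on $U$ and $J=I_x$. Thus $J(s)=0$.

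There is $\eta\in Y^N$ with $J(y_i)\ge\eta_i$ and $J(\bar y_i)\ge1-\eta_i$ for all $i$. For $\oplus$, take $\eta_i=J(y_i)$. For $\veebar$, take $\eta_i=1$ if $J(y_i)=1$, and $\eta_i=0$ otherwise. By induction along the monotone circuit $M$, the value of $J$ at each gate is at least the value of that gate on input $(G(x),\eta,1-\eta)$. Hence $M(G(x),\eta,1-\eta)=0$.

Conversely, suppose $M(G(x),\eta,1-\eta)=0$ for some $\eta\in Y^N$. Give every atom its value in this evaluation. The result is a $\mathbb Q_k$-valued model of the reduct, lies below $I_x$, and has $s=0$. It is therefore a countermodel. ∎

### Proof of Lemma 2

Put $a=u\ominus y$ and

$$E(u,y):=\bigl(y\ominus(a\oplus a)\bigr)\veebar\bigl(a\ominus(y\oplus y)\bigr).$$

Then $E(u,y)=0$ if and only if $y\le2a$ and $a\le2y$. This fails for $y>u$, and for $y\le u$ it says $u/3\le y\le2u/3$.

Over $[0,1]$ such a $y$ always exists. For $u=j/k$, one exists in $\mathbb Q_k$ exactly when $[j/3,2j/3]$ contains an integer. This is true for $j=0$ and $j=2$ by inspection, and for $j\ge3$ because the interval has length at least $1$. It is false for $j=1$.

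Let $G$ have inputs $u,x$ and compute their complements. Let $M=M_E\barwedge M_C$, where $M_E$ and $M_C$ are the dual-rail forms of $E$ and $C$. In $M_C$, the complement of a gate $\nabla b$ is computed as $\nabla(\bar b\otimes u)$, where $\bar b$ is the complement wire of $b$.

The circuit $M_E$ computes $E$ for every $u$. So if $k=\infty$ or $u\ne1/k$, some $y\in\mathbb Q_k$ makes $M$ zero. If $u=1/k$, then $M_E$ is positive for all $y\in\mathbb Q_k$, and $M_C$ computes $C$ by (1). By Lemma 1, the lean program $\mathit{sat}(G,M,\oplus)$ is incoherent and has the stated spectrum. ∎

### Proof of Theorem 1

**(1) ⇒ (2).** Multiply all degrees by $k$, and introduce an integer variable for each subexpression of $\Pi$. A constant $a/b$ is represented by a variable $c$ with $bc=ak$. These equations are solvable exactly when $k$ is admissible. Each operation has a quantifier-free graph. For example, $g=a\oplus b$ becomes

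$$(a+b\le k\wedge g=a+b)\vee(a+b>k\wedge g=k).$$

We obtain two quantifier-free formulas of polynomial size. The formula $\mathit{model}(k,\mathbf i)$ says that $k\ge1$ and that $\mathbf i$ lists the scaled values of all subexpressions under a $\mathbb Q_k$-valued model. The formula $\mathit{counter}(k,\mathbf i,\mathbf j)$ says that $\mathbf j$ does the same for a countermodel, with the values of negated subexpressions copied from $\mathbf i$. Then $\mathit{Spec}(\Pi)$ is defined by

$$\sigma(k):=\exists\mathbf i\,\forall\mathbf j\,\bigl(\mathit{model}(k,\mathbf i)\wedge\neg\mathit{counter}(k,\mathbf i,\mathbf j)\bigr),\tag{3}$$

and (F1) applies.

**(2) ⇒ (3).** Let $S$ have period $\pi$ beyond $T$, where we may assume $T\ge\pi$. We describe a circuit in integer terms. It ignores $y$ and has one input $x$ besides $u$.

For fixed $m$, the circuit can test $k\le m$ by comparing $\min(k,m)$ with $k$. For $k\le T$, it uses these tests to decide $k\in S$ from a table.

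For $k>T$, it computes $r=k-\min(k,\pi x)$. It accepts if $1\le r\le\pi$ and the integers above $T$ that are congruent to $r$ modulo $\pi$ belong to $S$. If $r\ge1$, no capping occurred, so $k=\pi x+r$. Some $x$ always gives $1\le r\le\pi$. Hence some $x$ is accepted exactly when $k\in S$, and Lemma 2 applies.

**(3) ⇒ (1)** is immediate. ∎

### Proof of Lemma 3

Pad the inputs of $S_1,S_2$ to a common length $N-1$. An $N$-bit number $z$ then names an index $i\in\{1,2\}$ and an input $(m,r,e)$ of $S_i$. We describe a circuit for Lemma 2 in integer terms. Its existential inputs are $w,x,q'$, together with inputs whose $\nabla$-values form an input $(m',r',e')$ of $S_3$.

The circuit first requires $2^Nw<k\le2^N(w+1)$. Both comparisons are unaffected by capping at $k$. They force $w=\lfloor(k-1)/2^N\rfloor$, and in particular $w<k$.

Next it decodes $y$ by long division. Starting from $q=y$, for $j=N-1,\dots,0$ it sets bit $j$ of $z$ if $q\ge2^jw$, and in that case subtracts $2^jw$ from $q$. Every $y$ produces some pair $(z,q)$. If $w\ge1$, each pair with $z<2^N$ and $q<w$ is produced by $y=zw+q<k$.

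Put $v_1=x$ and $v_2=w\ominus x$. Subject to the first requirement, the circuit accepts if one of the following holds:

(a) $S_3$ accepts $(m',r',e')$, and $m'q'+r'=w$.

(b) $1\le x\le w$, and the data $(i,m,r,e)$ named by $z$ do not satisfy both that $S_i$ accepts $(m,r,e)$ and that $mq+r=v_i$.

The equations are tested exactly despite capping, because their right-hand sides are at most $w<k$.

Condition (a) does not depend on $y$. It can be satisfied exactly when $S_3$ catches $w$.

Now fix $x\in[1..w]$. If (b) fails for some $y$, then some $S_i$ catches $v_i$. Conversely, if $S_i$ catches $v_i$ through $(m,r,e)$, then $v_i=mq+r$ with $0\le q\le w/2<w$. Some $y$ produces the corresponding pair $(z,q)$, and (b) fails there. Lemma 2 now gives the required program. ∎

### Proof of Theorem 2

Let $S_2,S_3$ accept nothing. Let $S_1$ accept the triples with $2\le m\le2^n$ and $0<r<m$. It misses exactly the multiples of $\lambda=\operatorname{lcm}(1,\dots,2^n)$. The program of Lemma 3 therefore has spectrum $\{k\mid k>2^N\lambda\}$, and $\lambda\ge2^{2^n}$ by (F4). ∎

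### Proof of Theorem 3

**Membership.** With $\sigma$ as in (3), problem 1 is expressed by the $\exists^*\forall^*$ sentence $\exists k\,\sigma(k)$. The complement of problem 3 says that some admissible $k$ satisfies $\neg\sigma(k)$. This is an $\exists^*\forall^*\exists^*$ sentence. Both bounds follow from (F2).

For problem 2, use the circuits $G_\Pi,F_\Pi$ of Section 4, whose correctness does not depend on this theorem. A model $I$ is not stable exactly when $F_\Pi(G_\Pi(I),z)=0$ for some bit string $z$. After scaling by $k$, every gate, including $\nabla$, has a quantifier-free graph. So this condition is an existential formula in $k,\mathbf i$ of polynomial size. Conjoining it to $\mathit{model}$ in (3) and quantifying $k$ gives an $\exists^*\forall^*$ sentence stating that $\Pi$ is not grid-sound.

**Encoding assignments.** Let $\phi$ be a succinct 3CNF with $2^n$ variables. Say that a prime $p$ *represents* $X_j$ if

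$$(i_0+j)^3\le p<(i_0+j+1)^3.$$

By (F4), every variable is represented, and the relation is decidable in polynomial time. All representing primes are below $R=(i_0+2^n)^3$. Let $\Delta$ be their product.

A number $v$ is *consistent on* $X_j$ if either all or none of the primes representing $X_j$ divide it. It then assigns true to $X_j$ in the first case and false in the second.

Let $S_1$ accept the triples $(m,r,e)$ with $0\le r<m$ of the following two kinds:

- $e$ lists primes $p,p'$ representing the same variable, $m=pp'$, and exactly one of $p,p'$ divides $r$.
- $e$ lists a clause number and primes $p_1,p_2,p_3$ representing the variables of its three literals, $m=p_1p_2p_3$, and all three literals are false when the variable of the $t$-th literal is read as "$p_t$ divides $r$".

These conditions are decidable in polynomial time, so $S_1$ is constructible in polynomial time. It misses $x$ exactly when $x$ is consistent on all variables and encodes a satisfying assignment.

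**Hardness of 1 and 2.** Let $S_2,S_3$ accept nothing. Every assignment is encoded by a positive integer, namely the product of the primes representing its true variables. As $w$ grows without bound with $k$, the program of Lemma 3 has nonempty spectrum exactly when $\phi$ is satisfiable. Being incoherent, it is grid-sound exactly when its spectrum is empty. Both claims follow from (F3).

**Hardness of 3.** Call the primes in $[R^3,8R^3)$ *padding primes*. By (F4) there are at least $R$ of them, each greater than $R$. There are fewer than $R$ representing primes, each smaller than $R$. Hence the product of the padding primes exceeds $\Delta$.

Keep $S_1$. Let $S_2$ catch the numbers not divisible by some prime representing a universal variable. Let $S_3$ catch $w$ if $w$ is inconsistent on some universal variable, or if $w\not\equiv-1\pmod p$ for some padding prime $p$. Both sieves are constructed in the same way as $S_1$. Let $\Pi$ be the program of Lemma 3.

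Suppose that every assignment to the universal variables extends to a satisfying one. Take any $k$. If $S_3$ catches the corresponding $w$, then $k\in\mathit{Spec}(\Pi)$. Otherwise $w$ encodes an assignment to the universal variables, and $w+1$ is a positive multiple of all padding primes, so $w\ge\Delta$.

Choose a satisfying extension of that assignment. The Chinese remainder theorem gives $x\in[1..\Delta]$ that is congruent to $w$ modulo the primes of the universal variables, and congruent to $0$ or $1$ modulo the other representing primes, according as their variable is true or false. Then $S_1$ misses $x$ and $S_2$ misses $w-x$. Thus $k\in\mathit{Spec}(\Pi)$.

Conversely, suppose that every $k$ is in the spectrum, and fix an assignment to the universal variables. The Chinese remainder theorem gives $w\in\mathbb N$ that encodes it and is congruent to $-1$ modulo all padding primes. Take $k=2^Nw+1$. Since $S_3$ misses $w$, there is $x$ such that $S_1$ misses $x$ and $S_2$ misses $w-x$. This $x$ encodes a satisfying extension. The claim follows from (F3). ∎

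### Proof of Proposition 2

Let $G$ compute the bits $b_i=\nabla x_i$ for $0\le i<n$, and their complements. Put $m=2+\sum_i2^ib_i$. From these bits and $y$, a $\nabla$-free circuit computes $c=\min(1,(m-1)y)$ by doubling and adding. It then computes

$$F=(c\ominus{\sim}y)\veebar({\sim}y\ominus c)=|c-(1-y)|.$$

For $y=0$ we have $F=1$. For $y>0$, the equation $c=1-y$ excludes capping. So $F=0$ exactly when $y=1/m$.

Let $M$ be the dual-rail form of $F$. By Lemma 1, $\mathit{sat}(G,M,\oplus)$ is incoherent. For Boolean $x$, the interpretation $I_x$ is $\{0,1\}$-valued, and it is $k$-stable exactly when $m\nmid k$. Every $m\in[2..2^n]$ arises from some Boolean $x$. ∎

### Proof of Lemma 4

Write $\varepsilon=\varepsilon(I)$. Let $J$ be a countermodel, and put $\delta=\max_p(I(p)-J(p))>0$. If $2\ell\delta\ge\varepsilon$, we are done. Otherwise set $T=\varepsilon/(2\ell\delta)>1$ and

$$J_t=I-t(I-J)\qquad(0\le t\le T).$$

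Each $J_t$ is an interpretation below $I$. Indeed, if $I(p)=0$ then $J_t(p)=0$, and otherwise $I(p)\ge\varepsilon>T\delta$.

Each connective is 1-Lipschitz in each argument. Therefore every subexpression $\gamma$ of $\Pi^I$ satisfies

$$|J_t(\gamma)-I(\gamma)|\le\ell T\delta=\varepsilon/2.\tag{4}$$

We show by induction that $J_t(\gamma)$ is affine in $t$ on $[0,T]$. This is clear for atoms and constants. For $\gamma=\alpha\odot\beta$, the branch of the connective is determined by the sign of $J_t(\alpha)+J_t(\beta)-1$ or of $J_t(\alpha)-J_t(\beta)$. This function is affine by induction. If it vanishes at $t=0$, it cannot take both strict signs on $[0,T]$. Otherwise its absolute value at $0$ is at least $\varepsilon$, and (4) gives the same conclusion. So one branch applies throughout.

For a rule $\alpha\leftarrow\beta$ of $\Pi^I$, the slack $J_t(\alpha)-J_t(\beta)$ is therefore affine. If it is zero at $t=0$, it is nonnegative throughout, because it is nonnegative at $t=1$. Otherwise it starts at $\varepsilon$ or more, and stays nonnegative by (4).

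Thus $J_T$ is a countermodel. It satisfies (2), since $\max_p(I(p)-J_T(p))=\varepsilon/(2\ell)$. ∎

### Proof of Lemma 5

Let $n=|At(\Pi)|$, and write $\theta$ for $\theta(I)$. A *selection* $\tau$ chooses one of the two affine branches for each occurrence of a connective outside the scope of negation. Under $\tau$, each subexpression of $\Pi^I$ becomes an integer linear form in $(J,\theta)$. The form is independent of $I$, and its coefficients are bounded by the size of $\Pi$.

Consider the conditions that $0\le J\le I$, that each selected branch attains its minimum or maximum, that all rules of the reduct hold, and that (2) holds. They form a system

$$B_\tau J\ge C_\tau\theta,\tag{5}$$

whose integer matrices are computable from $\Pi$ and $\tau$ in polynomial time. Since $\varepsilon(I)>0$, every solution is a countermodel. By Lemma 4, if the model $I$ is not stable, then (5) is solvable for some $\tau$.

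The solution set of (5) is a bounded polyhedron. If it is nonempty, it has a vertex. That vertex equals $B^{-1}C\theta$, where $B$ and $C$ are obtained by choosing the same $n$ rows of $B_\tau$ and $C_\tau$, and $B$ is invertible.

Let $z$ encode $\tau$ and a choice of $n$ rows. If $B$ is invertible, put

$$A_z=|\det B|\,\bigl(C_\tau-B_\tau B^{-1}C\bigr).$$

This is an integer matrix, and $A_z\theta\le0$ exactly when $B^{-1}C\theta$ solves (5). For every other string $z$, let each row of $A_z$ pick out the entry $1$ of $\theta$.

It follows that $I$ has a countermodel exactly when $A_z\theta\le0$ for some $z$. Determinants and inverses of integer matrices are computable in polynomial time. So the map $z\mapsto A_z$ has a Boolean circuit constructible in polynomial time. ∎

### Proof of Lemma 6

Write $a_i=\sum_{j<L}2^ja_{ij}$ with $a_{ij}\in\{-1,0,1\}$, and put $t_j=\sum_ia_{ij}\theta_i\in[-d,d]$. Let $\mathit{clip}$ denote clipping to $[-d,d]$. For $j=L-1,\dots,0$, define

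$$H_L=s_L=0,\qquad H_j=2H_{j+1}+t_j,\qquad s_j=\mathit{clip}(2s_{j+1}+t_j).$$

Then $H_0=\sum_ia_i\theta_i$. We claim that $s_j=\mathit{clip}(H_j)$, by downward induction. The step is immediate if $|H_{j+1}|\le d$. If $H_{j+1}>d$, then both $2H_{j+1}+t_j$ and $2d+t_j$ are at least $d$. The case $H_{j+1}<-d$ is symmetric.

For $V\ge0$ and an integer $h\ge-1$, define the *layer* $V^{(h)}=\min(1,\max(0,V-h))$. Note that $V^{(-1)}=1$. For $b\in[0,1]$ and $h\ge0$ we have

$$(V+b)^{(h)}=V^{(h)}\oplus\bigl(V^{(h-1)}\otimes b\bigr).\tag{6}$$

This identity, familiar from the theory of MV-algebras (Cignoli et al. 2000), follows by checking the cases $V\ge h$, $h-1\le V<h$, and $V<h-1$. It yields a circuit of quadratic size for the layers of a sum of wires.

We represent $s_j+d$ as a sum of $2d$ wires. For $j=L$, take $d$ ones and $d$ zeros. With brackets denoting bits computed from the input,

$$1+a_{ij}\theta_i=\bigl([a_{ij}=1]\barwedge\theta_i\bigr)+\bigl([a_{ij}\ne-1]\veebar{\sim}\theta_i\bigr).$$

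So $t_j+d$ is also a sum of $2d$ wires. Hence

$$V_j=2(s_{j+1}+d)+(t_j+d)$$

is a sum of $6d$ wires, and (6) gives its layers. The layers with $2d\le h<4d$ sum to $\min(2d,\max(0,V_j-2d))=s_j+d$, as required.

Output $V_0^{(3d)}$. It is positive exactly when $2s_1+t_0>0$. This is equivalent to $s_0>0$, and hence to $H_0>0$. The circuit has $O(Ld^2)$ gates. ∎

### Proof of Theorem 4

The circuit $G_\Pi$ evaluates all subexpressions of $\Pi$. It obtains the margins from

$$|a-b|=(a\ominus b)\veebar(b\ominus a),\qquad |a+b-1|=|a-{\sim}b|.$$

The number $\varepsilon(I)$ is the minimum of $\mu\veebar{\sim}\nabla\mu$ over all margins $\mu$. The bit $\mathit{ok}$ is the minimum of ${\sim}\nabla(\beta\ominus\alpha)$ over all rules $\alpha\leftarrow\beta$. Thus $G_\Pi$ has polynomial size, and its constants are those of $\Pi$ together with $0,1$.

The circuit $F_\Pi$ uses only the constants $0,1$. It is $\nabla$-free, since its Boolean part needs only $\sim,\barwedge,\veebar$. Its dual-rail form therefore computes the same function. This proves the claims on running time, head connectives and admissibility.

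By Lemmas 5 and 6, $F_\Pi(G_\Pi(I),z)>0$ holds for all Boolean $z$ exactly when $I$ is a stable model of $\Pi$. Lemma 1, with $\odot=\veebar$, gives the bijection for every admissible $k$ and for $k=\infty$. ∎

### Proof of Proposition 3

Read a disjunctive ASP program as a FASP program with $\veebar$ in heads, $\barwedge$ in bodies, and constants $0,1$. Its answer sets are its 1-stable models. By Proposition 1, these are exactly its $\mathbb Q_1$-valued stable models. Their existence is $\Sigma_2^P$-hard (Eiter and Gottlob 1995).

The assumed translation reduces this problem to the existence of a 1-stable model of a program $\Pi'$ with atomic heads. Let $I$ be a Boolean model of $\Pi'$. The rules of $\Pi'^I$ with constant heads hold in every $J\le I$. So $I$ is 1-stable exactly when it is the least Boolean model of the remaining rules of the reduct. That least model is found in at most $|At(\Pi')|$ rounds of rule application. The problem is therefore in NP. ∎
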